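# A Short Proof of the Capacity-Based Error Exponent Bound for Concatenated Polar Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concatenation of an inner polar transform with outer linear codes is considered over binary memoryless symmetric (BMS) channels. The number of polarization steps is fixed, the outer blocklength tends to infinity, and the outer codes are decoded successively by maximum likelihood. In this setting, Goldin and Burshtein bounded the achievable error exponent from below by a function that depends on the channel only through its capacity. A shorter proof of their theorem is given, for all rates and any number of polarization steps. The two extremal results quoted in the original argument are proved directly, each from one first derivative. The finite-blocklength recursion and the convexity analysis of the optimized exponent are replaced by a single rounding of the outer rates.

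## I. Introduction

The polar transform of Arıkan [1] converts $M=2^\lambda$ uses of a binary-input channel into $M$ sub-channels of unequal quality. When $M$ is small, the sub-channels are only partly polarized, and it is natural to protect each of them with an outer code of suitable rate. BCH, Reed–Solomon and convolutional outer codes have been used for this purpose [2]–[4]. The construction is an instance of multilevel coding with multistage decoding [5].

The scheme operates on a binary array with $M$ rows and $n$ columns. Row $i$ is a codeword of an outer linear code of dimension $k_i$. Each column is passed through the polar transform and transmitted, so the blocklength is $N=Mn$ and the rate is $\sum_i k_i/N$. The receiver recovers the rows in order. At stage $i$ it computes the successive cancellation likelihoods of row $i$ from the channel output and its earlier decisions, and then performs maximum-likelihood decoding of the $i$th outer code.

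Goldin and Burshtein [6, Theorem 1] proved a lower bound on the error exponent of this scheme that is common to all BMS channels of a given capacity. We know of no other proof. The last step of their argument is a brief induction, but it rests on three more substantial ingredients:

1. an analysis of the optimized exponent, through a finite-blocklength recursion, its limit, and the convexity of that limit [6, Lemmas 1–3 and Appendix A];
2. the theorem of Guillén i Fàbregas, Land and Martinez [7] that the binary symmetric channel (BSC) has the smallest random coding and expurgated exponents at a given capacity;
3. the bounds on information combining [8, Theorem 4.141].

In this work we keep the brief induction, remove the first ingredient, and prove the other two together. Two observations make this possible. First, in terms of the log-likelihood ratio (LLR), the slope that governs the extremality of the BSC factors into two monotone functions. Second, once Gallager's parameter has been fixed for each outer code, the exponents are affine in the rates, and rounding the rates costs only a constant factor. Apart from the basic description of the sub-channels in [1] and elementary facts such as Jensen's inequality, everything used is proved below, including the coding bound.

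Section II sets up the notation. Section III states and proves the theorem. Section IV compares the argument with earlier ones, and Section V concludes.

## II. Background on Polar Codes

Let $W$ be a BMS channel with input alphabet $\{0,1\}$ and capacity $I(W)$, measured in bits. Symmetry means that $W(\pi(y)|x\oplus1)=W(y|x)$ for an involution $\pi$ of the output alphabet. We write sums over the outputs, to be read as integrals when the output is continuous. One polarization step produces the BMS channels

$$
\begin{aligned}
W^-(y_1,y_2|u_1)&=\tfrac12\sum_{u_2}W(y_1|u_1\oplus u_2)W(y_2|u_2),\\
W^+(y_1,y_2,u_1|u_2)&=\tfrac12W(y_1|u_1\oplus u_2)W(y_2|u_2).
\end{aligned}
$$

The chain rule for mutual information gives

$$I(W^-)+I(W^+)=2I(W).\tag{1}$$

After $\lambda$ steps there are $M=2^\lambda$ sub-channels $W_0,\dots,W_{M-1}$. The first half are the sub-channels of $W^-$ after $\lambda-1$ steps, and the second half are those of $W^+$. When independent uniform bits $U_0,\dots,U_{M-1}$ enter the (linear) polar transform, $W_i$ is the channel from $U_i$ to the $M$ channel outputs together with $U_0,\dots,U_{i-1}$ [1].

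We use a representation due to Arıkan and Telatar (see [9, Section II-C]). Write

$$W(y|x)=q(y)\left[1+(-1)^x\Delta(y)\right],$$

where $q$ is the output distribution under a uniform input. Let $D=|\Delta(Y)|\in[0,1]$ with $Y\sim q$. For a BSC with crossover probability $(1-d)/2$, where $d\in[0,1]$, the variable $D$ is the constant $d$ and the capacity is

$$c(d)\triangleq1-h_2\!\left(\frac{1-d}{2}\right).$$

Here $h_2$ is the binary entropy function. The function $c$ is a continuous increasing bijection of $[0,1]$, and $c'(d)=\operatorname{artanh}(d)/\ln2$ for $d<1$.

The posterior probabilities of the input given $y$ are $(1\pm\Delta(y))/2$. Moreover, direct substitution gives

$$W^-(y_1,y_2|u_1)=q(y_1)q(y_2)\left[1+(-1)^{u_1}\Delta(y_1)\Delta(y_2)\right].$$

Consequently, if $D_1,D_2$ are independent copies of $D$, then

$$I(W)=\mathbb E\,c(D),\qquad I(W^-)=\mathbb E\,c(D_1D_2).\tag{2}$$

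## III. The Bound on the Error Exponent

### A. The exponent of the scheme

Let $Z(W)=\sum_y\sqrt{W(y|0)W(y|1)}$. We join Gallager's random coding and expurgated functions [10] into a single function,

$$
G(W,\rho)\triangleq
\begin{cases}
-\ln\displaystyle\sum_y\left[\tfrac12W(y|0)^{\frac1{1+\rho}}+\tfrac12W(y|1)^{\frac1{1+\rho}}\right]^{1+\rho},&0\le\rho\le1,\\[2ex]
-\rho\ln\dfrac{1+Z(W)^{1/\rho}}2,&\rho\ge1.
\end{cases}\tag{3}
$$

The two expressions agree at $\rho=1$.

As in [6, Section III], the entries of the $k_i\times n$ outer generator matrices are independent uniform bits. Let $P_e$ be the frame error probability of the resulting scheme, with ties counted as errors.

**Lemma 1.** *Let $W$ be a BMS channel, and fix $\rho_i\ge0$ for every $i$ with $k_i>0$. With probability at least $1-M/n$ over the generator matrices,*

$$P_e\le\sum_{i:\,k_i>0}n^{1+\rho_i}\,2^{\rho_ik_i}\,e^{-nG(W_i,\rho_i)}.\tag{4}$$

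This is the textbook coding bound, applied once to each row. Its proof is included in the Appendix.

For $R>0$ define

$$E(W,R)\triangleq\sup_{\rho\ge0}\left[G(W,\rho)-\rho R\ln2\right].\tag{5}$$

The suprema over $\rho\le1$ and over $\rho\ge1$ are the usual exponents $E_r(W,R)$ and $E_{ex}(W,R)$, so $E=\max(E_r,E_{ex})$. Following [6], we set $E(W,0)=\infty$, since a frozen row causes no error.

A *split* of $R\in[0,1]$ is a vector $(R_0,\dots,R_{M-1})\in[0,1]^M$ with mean $R$. The best achievable exponent in the sense of [6] is

$$E_\lambda(W,R)\triangleq\frac1M\,\sup_{\text{splits of }R}\ \min_iE(W_i,R_i).\tag{6}$$

Two further descriptions of this quantity appear in [6], and we cover both. The first is the recursion

$$E_\lambda(W,R)=\tfrac12\sup_{r\in\mathcal B}\min\left[E_{\lambda-1}(W^-,r),\,E_{\lambda-1}(W^+,2R-r)\right],$$

where $\mathcal B\triangleq[\max(0,2R-1),\min(1,2R)]$. This merely regroups (6): once the mean $r$ of the first half of a split is fixed, the two halves can be chosen independently.

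The second is the limit, as $n\to\infty$ with $NR$ an integer, of

$$E_\lambda(W,R,n)\triangleq-\frac1N\ln\ \min_{k_0,\dots,k_{M-1}}\ \sum_{i:\,k_i>0}e^{-n\max\left[E_r\left(W_i,\frac{k_i}n\right),\ E_{ex}\left(W_i,\frac{k_i+2}n\right)\right]}.\tag{7}$$

The minimum is over integers $0\le k_i\le n$ with sum $NR$. The convergence of (7) to (6) is part of Theorem 1 below.

### B. Channels of a given capacity

For $\rho\ge0$ put $s=1/(1+\rho)$ and

$$g_\rho(d)\triangleq\left[\frac{(1+d)^s+(1-d)^s}2\right]^{1+\rho}.$$

By (3),

$$e^{-G(W,\rho)}=\mathbb E\,g_\rho(D),\qquad0\le\rho\le1.\tag{8}$$

**Lemma 2.** *Let $f(d)=g_\rho(d)$ with $\rho\ge0$, or $f(d)=c(ad)$ with $a\in[0,1]$. Then $f\circ c^{-1}$ is concave on $[0,1]$.*

*Proof:* Substitute $d=\tanh\ell$ with $\ell>0$, so that $2\ell$ is the magnitude of the LLR and $c'(d)=\ell/\ln2$. The function $f\circ c^{-1}$ is continuous, and its slope at $c(d)$ is $f'(d)/c'(d)$. It therefore suffices to show that $f'(d)/\ell$ is nonincreasing in $\ell$.

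In the first case, $1\pm d=e^{\pm\ell}/\cosh\ell$ gives $f(d)=\cosh^{1+\rho}(s\ell)/\cosh\ell$. Since $(1+\rho)s=1$ and $\tanh'\ell=1/\cosh^2\ell$,

$$f'(d)=\cosh^\rho(s\ell)\left[\sinh(s\ell)\cosh\ell-\cosh(s\ell)\sinh\ell\right].$$

Hence

$$\frac{f'(d)}\ell=-\cosh^\rho(s\ell)\cdot\frac{\sinh((1-s)\ell)}\ell.\tag{9}$$

Both factors after the minus sign are nonnegative and nondecreasing in $\ell$.

In the second case, $f'(d)=a\psi(\ell)/\ln2$, where $\psi(\ell)=\operatorname{artanh}(a\tanh\ell)$. We have $\psi(0)=0$, and

$$\psi'(\ell)=\frac a{1+(1-a^2)\sinh^2\ell}\tag{10}$$

is nonincreasing. Hence so is its average over $[0,\ell]$, which is $\psi(\ell)/\ell$. ∎

For $I\in[0,1]$, let $p\in[0,\frac12]$ satisfy $h_2(p)=1-I$. Write $E_{BSC}(I,R)$ for the exponent (5) of the BSC with crossover probability $p$, and define

$$\epsilon_l(I)\triangleq I-1+h_2\big(2p(1-p)\big),\qquad\epsilon_h(I)\triangleq I-I^2.$$

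**Lemma 3.** *Let $W$ be a BMS channel of capacity $I$. Then*

*(a) $E(W,R)\ge E_{BSC}(I,R)$ for every $R\in[0,1]$;*

*(b) $I(W^\pm)=I\pm\epsilon$ for some $\epsilon\in[\epsilon_l(I),\epsilon_h(I)]$.*

*Proof:* Let $d_0=1-2p$, so that $c(d_0)=I=\mathbb E\,c(D)$. By Jensen's inequality, every function $f$ in Lemma 2 satisfies

$$\mathbb Ef(D)\le f(d_0).\tag{11}$$

(a) For $\rho\le1$, equations (8) and (11) show that $G(W,\rho)$ is at least its value for the BSC. At $\rho=1$ this says that $Z(W)$ is at most its value for the BSC. The second expression in (3) decreases with $Z$, so the comparison extends to $\rho\ge1$. Now apply (5). For $R=0$ both sides are infinite.

(b) A concave function lies above its chord, so Lemma 2 gives $c(ad)\ge c(a)c(d)$. Combining this with (11), applied first to $D_1$ and then to $D_2$, we obtain

$$I^2=\mathbb E\left[c(D_1)c(D_2)\right]\le\mathbb E\,c(D_1D_2)\le\mathbb E\,c(d_0D_2)\le c(d_0^2).$$

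Here $c(d_0^2)=1-h_2(2p(1-p))$, and $\mathbb E\,c(D_1D_2)=I(W^-)$ by (2). Thus $\epsilon=I-I(W^-)$ lies in the stated interval, and (1) gives $I(W^+)=I+\epsilon$. ∎

### C. The lower bound

The bound of [6] is defined by $\hat E_0(I,R)\triangleq E_{BSC}(I,R)$ and

$$\hat E_\lambda(I,R)\triangleq\frac12\inf_{\epsilon\in[\epsilon_l(I),\epsilon_h(I)]}\ \sup_{r\in\mathcal B}\ \min\left[\hat E_{\lambda-1}(I-\epsilon,r),\ \hat E_{\lambda-1}(I+\epsilon,2R-r)\right].\tag{12}$$

Since $I^2\le c(d_0^2)\le I$, we have $0\le\epsilon_l\le\epsilon_h\le\min(I,1-I)$, so the recursion is well defined. We write inf and sup where [6] writes min and max, because the proof never needs these extrema to be attained.

**Theorem 1** (Goldin and Burshtein [6]). *For every BMS channel $W$, rate $R\in[0,1]$ and fixed integer $\lambda\ge0$,*

$$E_\lambda(W,R)\ge\hat E_\lambda(I(W),R).\tag{13}$$

*The exponent $E_\lambda(W,R)$ is achieved by random linear outer codes: for every real $t<E_\lambda(W,R)$ there are outer dimensions with $\sum_ik_i=\lceil NR\rceil$ such that $P_e\le e^{-Nt}$ with probability tending to one as $n\to\infty$. Also, $E_\lambda(W,R,n)\to E_\lambda(W,R)$ as $n\to\infty$ through values for which $NR$ is an integer.*

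*Proof:* We first choose the rates and then round them.

*Choice of the rates.* To prove (13), we show that for every $t<\hat E_\lambda(I(W),R)$ some split of $R$ satisfies

$$E(W_i,R_i)>2^\lambda t\quad\text{for all }i.\tag{14}$$

For $\lambda=0$ this is Lemma 3(a). For $\lambda\ge1$, take in (12) the value of $\epsilon$ given by Lemma 3(b). This yields an $r\in\mathcal B$ for which both $\hat E_{\lambda-1}(I(W^-),r)$ and $\hat E_{\lambda-1}(I(W^+),2R-r)$ exceed $2t$. By induction there are a split of $r$ for $W^-$ and a split of $2R-r$ for $W^+$, all of whose exponents exceed $2^{\lambda-1}\cdot2t$. Placed side by side, they form a split of $R$ that satisfies (14).

*Rounding.* Now let $t<E_\lambda(W,R)$. By (6), some split satisfies (14). By (5), for each $i$ with $R_i>0$ we can fix a finite $\rho_i\ge0$, independent of $n$, such that

$$\theta_i\triangleq G(W_i,\rho_i)-\rho_iR_i\ln2>Mt.\tag{15}$$

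Set

$$k_i=\Big\lceil n\sum_{j\le i}R_j\Big\rceil-\Big\lceil n\sum_{j<i}R_j\Big\rceil.$$

These integers sum to $\lceil NR\rceil$ and satisfy $|k_i-nR_i|<1$. In particular $0\le k_i\le n$, and $k_i=0$ whenever $R_i=0$.

The $i$th term of (4) is at most $(2n)^{1+\rho_i}e^{-n\theta_i}$, which is $o(e^{-Nt})$ by (15). There are at most $M$ terms, so Lemma 1 proves achievability.

For the same dimensions, the $i$th term of (7) is at most $2^{3\rho_i}e^{-n\theta_i}$. Hence $E_\lambda(W,R,n)\ge t$ for large $n$. Conversely, keeping only the largest term of the sum in (7) gives $E_\lambda(W,R,n)\le E_\lambda(W,R)$. This proves the convergence. ∎

Infinite exponents, which occur for example when $R=0$, need no separate treatment, because the proof works with a finite $t$. Note also that a rank-deficient generator matrix forces a tie, and hence $P_e=1$. For $t>0$, the codes in the theorem therefore have dimension exactly $\lceil NR\rceil$.

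## IV. Comparison with Earlier Proofs

The step that selects the channel's own $\epsilon$ in (12) is the induction of [6]. It mirrors the definition of $\hat E_\lambda$. The simplification lies in the results that support it.

*Passage to large blocklength.* In [6] the rates are rounded at every level of the recursion. This requires control of the slope of the already optimized function $E_{\lambda-1}(W^\pm,\cdot)$. That control is obtained from three inductions (finiteness, monotonicity and convexity), a case analysis of whether two curves intersect, and a formula for the derivative at the intersection. Two further inductions compare the finite-blocklength recursion with its limit. In our proof the rates are rounded once, after the parameters $\rho_i$ have been fixed, and no regularity of $E_\lambda$ is used. The lemmas of [6] also state the convexity of $E_\lambda$ and an $O(1/n)$ rate of convergence. These statements are not part of the theorem, and we do not reprove them.

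*Extremality of the BSC.* Lemma 3(a) is the case $\lambda=0$ of the theorem, so every complete proof must contain it. The result, and its deduction from concavity by Jensen's inequality, are due to [7]. Extensions are given in [9] and [11]. In [7, Appendix A], concavity is established by computing a second derivative with respect to the capacity. Its sign is then found by differentiating twice more with respect to $\rho$ and examining several ranges of $\rho$. The factorization (9) replaces this analysis for all $\rho\ge0$, and we are not aware of an earlier appearance of it. The proof in [7] also covers $-1<\rho<0$, which is not needed here.

*Information combining.* The second case of Lemma 2 is Mrs. Gerber's lemma of Wyner and Ziv [12], and Lemma 3(b) is a case of the bounds of [13], [14]. The substitution $d=\tanh\ell$ is also used in a recent proof of Mrs. Gerber's lemma by Roullet and Rioul [15, Section II]. Following Rioul and Béguinot, they apply it to an auxiliary elasticity criterion. The concavity of $\operatorname{artanh}(a\tanh\ell)$ expressed by (10) is familiar from the Ising model on trees. We claim no novelty for this part, or for Lemma 1. They are included to make the proof complete.

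## V. Conclusion

We gave a short proof of the capacity-based lower bound on the error exponent of concatenated polar codes, for BMS channels, a fixed number of polarization steps and growing outer blocklength. Beyond the classical coding bound, it consists of the two derivatives (9) and (10), Jensen's inequality, one induction and one rounding of the rates.

## Appendix: Proof of Lemma 1

The reduction to the sub-channels is the symmetry argument of [1]. The two estimates that follow use Gallager's methods [10, Sections 5.6, 5.7 and 6.2]; see also [16] for typical linear codes.

Fix the generator matrices $\Gamma_i$. Let $u$ be the input array, with rows $u_0,\dots,u_{M-1}$, and let $L(y|u)$ be the likelihood of the whole channel output. If the earlier decisions are correct, stage $i$ ranks a candidate row $v$ by

$$\Lambda_i(v)=\sum_{v_{i+1},\dots,v_{M-1}\in\{0,1\}^n}L(y\,|\,u_0,\dots,u_{i-1},v,v_{i+1},\dots,v_{M-1}).$$

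This is proportional to the likelihood of $v$ over $n$ uses of $W_i$. Let $F_i$ be the event that $\Lambda_i(u_i\oplus m\Gamma_i)\ge\Lambda_i(u_i)$ for some nonzero $m\in\{0,1\}^{k_i}$. By considering the first stage that fails, we get

$$P_e\le\sum_{i:\,k_i>0}\Pr(F_i).$$

Add any binary array $w$ to $u$, and apply $\pi$ to the outputs in the positions where the polar transform of $w$ equals one. This operation preserves $L$, and hence the event $F_i$. Thus $\Pr(F_i)$ is the same for all binary arrays $u$, and it may be computed with $u$ uniform.

Writing $V,\Gamma,k,\rho$ for $W_i,\Gamma_i,k_i,\rho_i$, it follows that $\Pr(F_i)$ equals

$$P(\Gamma)\triangleq\Pr\left\{V^n(Y|X\oplus m\Gamma)\ge V^n(Y|X)\text{ for some }m\ne0\right\},$$

where $X$ is uniform on $\{0,1\}^n$ and $Y$ is the corresponding output of $V^n$. Now let $\Gamma$ be random. For each $m\ne0$, the word $m\Gamma$ is uniform and independent of $(X,Y)$. Put $\beta=2^{\rho k}e^{-nG(V,\rho)}$.

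Suppose that $\rho\le1$. Let $s=1/(1+\rho)$ and $Q(y)=2^{-n}\sum_xV^n(y|x)^s$. Given $(X,Y)=(x,y)$, Markov's inequality and the union bound show that the event has probability at most

$$\min\left\{1,\frac{2^kQ(y)}{V^n(y|x)^s}\right\}\le\left(\frac{2^kQ(y)}{V^n(y|x)^s}\right)^\rho.$$

Averaging over $(X,Y)$ and using $1-s\rho=s$ gives

$$\mathbb E\,P(\Gamma)\le2^{\rho k}\sum_yQ(y)^{1+\rho}=\beta.$$

Suppose that $\rho>1$. The union and Bhattacharyya bounds give $P(\Gamma)\le\sum_{m\ne0}Z(V)^{\mathrm{wt}(m\Gamma)}$, where $\mathrm{wt}$ is the Hamming weight and $0^0=1$. Since $z\mapsto z^{1/\rho}$ is subadditive,

$$\mathbb E\left[P(\Gamma)^{1/\rho}\right]\le2^k\left(\frac{1+Z(V)^{1/\rho}}2\right)^n=\beta^{1/\rho}.$$

In either case, Markov's inequality shows that $P(\Gamma)>n^{1+\rho}\beta$ with probability at most $1/n$. A union bound over the rows gives (4). ∎
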